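# Obstructions to computing complete Lyapunov functions by norm minimization

Claude

*Autonomous unpublished manuscript*

**Keywords** Differential inequality and equality constraints, Reproducing kernel, Complete Lyapunov function, Hyperbolic attractor

**MSC2020** 37M22, 37B35; 37D20, 46E22, 49J40

**Abstract**

Giesl, Hafstein, Suhr and Wendland approximate complete Lyapunov functions by minimizing a kernel norm, with the orbital derivative prescribed on a compact set and non-positive elsewhere. Their experiments suggest that the orbital derivative of the limit vanishes only on the chain-recurrent set once the support radius is large. We give systems for which this fails for every equality set and all prescribed values. For a globally asymptotically stable planar cubic system, it fails with all Matérn kernels and all Wendland kernels of large support radius. For a smooth scalar equation, with Wendland kernels of large support radius or Matérn kernels of integer Sobolev order, the limit is constant on infinitely many non-recurrent orbits. With the latter kernels, failure also occurs on a $C^1$-open set of three-dimensional systems. In contrast, suitable data exist if the kernel is smooth enough and the recurrence consists of finitely many hyperbolic equilibria and periodic orbits inside the domain.

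## 1 Introduction

Consider the ODE $\dot x=f(x)$ with $f\in C^\infty(\mathbb R^d,\mathbb R^d)$. Denote its chain-recurrent set by $\mathcal R$ and the orbital derivative by $Lv=\nabla v\cdot f$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and equip $H=H^\sigma(\Omega)$, $\sigma>d/2+2$, with the inner product whose reproducing kernel is $\Phi(x-y)$. Giesl, Hafstein, Suhr and Wendland [8] study the problem

$$
\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&Lv(x)=r(x),\quad x\in\Gamma,\\ &Lv(x)\le0,\qquad\ x\in\Omega\setminus\Gamma.\end{cases}\tag{1}
$$

By *data* we mean a non-empty compact set $\Gamma\subset\Omega\setminus\mathcal R$ and a smooth negative function $r$ defined near $\Gamma$. It is shown in [8] that (1) has a unique solution $v$, which is the strong limit of solutions of finite quadratic programs.

We call $v$ *strict* if $Lv<0$ on $\Omega\setminus\mathcal R$. This is the property that allows one to read off $\mathcal R$ from $Lv$. The authors of [8] point out that it is not guaranteed, and show that it can fail if both $\Gamma$ and the support of $\Phi$ are small. Their examples suggest enlarging $\Gamma$ or the support radius as the remedy.

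We prove that there are systems for which neither remedy works. Each of the following statements holds for all data $(\Gamma,r)$.

- For a planar cubic system with $\mathcal R=\{0\}$, the function $v$ is not strict. This holds for all Matérn kernels, and for all Wendland kernels with support radius larger than $\max_{\overline\Omega}|x|$ (Theorem 4.1).
- For a scalar equation with a Cantor set of equilibria, $v$ is constant on infinitely many components of $\Omega\setminus\mathcal R$. This holds for Wendland kernels with support radius at least the length of $\Omega$, and for Matérn kernels with integer $\sigma$ (Theorem 4.5).
- For a $C^1$-open set of systems in $\mathbb R^3$, and all Matérn kernels with integer $\sigma$, the function $v$ is not strict (Theorem 4.6).

All these systems have smooth, strict complete Lyapunov functions that satisfy the constraints. The failure is thus caused by minimizing the norm.

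Section 2 introduces the multiplier of (1). Section 3 discusses earlier work and shows that, for $\sigma>d/2+3$, finitely many hyperbolic equilibria and periodic orbits cannot cause such a failure. The counterexamples are in Section 4, and Section 5 concludes.

## 2 Minimization problem

### 2.1 Kernels

We use two families of kernels, always with $\sigma>d/2+2$; see [12, Chapters 6, 9 and 10].

The *Wendland kernel* with support radius $\rho$ is $\Phi(x)=\psi_{l,k}(|x|/\rho)$, where $l=\lfloor d/2\rfloor+k+1$ and $\sigma=k+(d+1)/2$. The function $\psi_{l,k}$ vanishes on $[1,\infty)$. On $[0,1]$ it is a polynomial whose lowest odd power has exponent $2k+1$.

The *Matérn kernel* with scale $\kappa>0$ is the tempered solution of $(\kappa^2-\Delta)^\sigma\Phi=\delta_0$. It is a multiple of $|x|^\nu K_\nu(\kappa|x|)$, where $\nu=\sigma-d/2$.

Both kernels are real analytic away from the origin and, in the Wendland case, the sphere $|x|=\rho$. For $d=2$, both have the form

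$$
\Phi(x)=a(|x|^2)+b(|x|^2)\,|x|^{2\sigma-2}(\log|x|)^{\epsilon}\tag{2}
$$

near the origin. Here $a,b$ are convergent power series, $\epsilon=1$ if $\sigma$ is an integer, and $\epsilon=0$ otherwise.

### 2.2 The multiplier and the discretized version

For $v\in H$ define $T(\varphi)=\langle v,\varphi|_\Omega\rangle_H$ for $\varphi\in C^\infty(\mathbb R^d)$. Then $T\in H^{-\sigma}(\mathbb R^d)$ and $\operatorname{supp}T\subset\overline\Omega$. For $\varphi\in C_c^\infty(\Omega)$, the reproducing property gives $\int v\varphi=T(\Phi*\varphi)$. Hence

$$
v=\Phi*T\quad\text{in }\Omega.\tag{3}
$$

**Definition 2.1** *If $v$ solves (1), we call $T$ its multiplier. A point of $\Omega\setminus(\Gamma\cup\mathcal R)$ is called spurious if it belongs to $\operatorname{supp}T$.*

Let $v_n$ solve the discretized problem, in which the constraints are imposed only at finitely many distinct points $x_j^n$ with $f(x_j^n)\ne0$. Assume that the fill distances in $\Gamma$ and in $\Omega\setminus\Gamma$ tend to zero. By [8, Propositions 2.3 and 2.4, Theorem 2.5], we have $v_n\to v$ in $H$ and

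$$
\langle v_n,\varphi\rangle_H=\sum_j\beta_j^n\,L\varphi(x_j^n),\qquad \beta_j^n\le0\ \text{ if }x_j^n\notin\Gamma.
$$

In [8], a negative coefficient outside $\Gamma$ serves as an indicator of chain recurrence. Near a spurious point this indicator gives false positives on all sufficiently fine grids.

**Lemma 2.2** *Let $x$ be spurious. Then $Lv(x)=0$, and every open neighborhood $B\subset\Omega\setminus\Gamma$ of $x$ satisfies*

$$
\limsup_{n\to\infty}\sum_{x_j^n\in B}\beta_j^n<0.
$$

PROOF: Let $\varphi$ be smooth with compact support in $\{y\in\Omega\setminus\Gamma:Lv(y)<0\}$. Then $v+t\varphi$ is feasible for small $|t|$, so $T(\varphi)=0$. This proves the first claim.

For the second, choose $\varphi\in C_c^\infty(B)$ with $T(\varphi)\ne0$. Then

$$
\|L\varphi\|_\infty\sum_{x_j^n\in B}|\beta_j^n|\ge|\langle v_n,\varphi\rangle_H|\longrightarrow|T(\varphi)|>0.\qquad\square
$$

## 3 Complete Lyapunov functions

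A complete Lyapunov function in the sense of Conley [3] is non-increasing along solutions and strictly decreasing outside $\mathcal R$. It also separates the chain-transitive components and maps $\mathcal R$ to a nowhere dense set.

Giesl, Hafstein and Suhr [7] proved that, for all data, there is a smooth complete Lyapunov function $V$ with $LV=r$ on $\Gamma$ and $LV<0$ outside $\mathcal R$. In particular, (1) is always feasible. If solutions do not exist for all times, we define $\mathcal R$ and apply this result after dividing $f$ and $r$ by $1+|f|^2$.

The quadratic program with a single equality constraint was introduced in [5]. In [6], equality constraints are avoided by solving

$$
\text{minimize }\ \|v\|_H^2+\int_\Omega Lv\,dx\quad\text{subject to }Lv\le0\text{ in }\Omega.\tag{4}
$$

The closest negative results known to us are [8, Corollary 3.4 and Example 3.5]. They rely on parts of the domain that are far from $\Gamma$ compared with the support radius.

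We first identify a class of systems in which no counterexample for all data can be found. The function $V$ in the proof is a variant of Meyer's energy functions [10].

**Theorem 3.1** *Let $\sigma>d/2+3$. Suppose that $\mathcal R_0=\mathcal R\cap\overline\Omega$ is a finite union of hyperbolic equilibria and hyperbolic periodic orbits contained in $\Omega$. Then there are a smooth function $r<0$ on $\Omega\setminus\mathcal R$ and a compact set $\Gamma_0\subset\Omega\setminus\mathcal R$ such that the solution of (1) is strict for every compact $\Gamma$ with $\Gamma_0\subset\Gamma\subset\Omega\setminus\mathcal R$.*

PROOF: *Step 1.* Put $\omega(x)=\min(1,\operatorname{dist}(x,\mathcal R_0))$. Let $P_t$ be the linearized flow on the normal bundle of $\mathcal R_0$, and split normal vectors into stable and unstable parts, $\xi=\xi^s+\xi^u$. In a tubular neighborhood define

$$
q(\xi)=\int_0^\infty\big(|P_t\xi^s|^2-|P_{-t}\xi^u|^2\big)\,dt.
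$$

Then $Lq=-|\xi^s|^2-|\xi^u|^2+O(|\xi|^3)$. Let $\chi$ be a cutoff function equal to $1$ near $\mathcal R_0$, and let $V_1$ be smooth with $LV_1\le0$ everywhere and $LV_1<0$ outside $\mathcal R$. For small $\varepsilon>0$, the function $V=V_1+\varepsilon\chi q$ satisfies $LV\le-c\,\omega^2$ on $\overline\Omega$ for some $c>0$. Set $r=LV$.

*Step 2.* Let $v_\Gamma$ solve (1), and let $v_\infty$ be the solution of $Lv=r$ in $\Omega$ with minimal norm. The norm $\|v_\Gamma\|_H$ increases with $\Gamma$. Since $v_\infty$ lies in the convex feasible set of (1),

$$
\|v_\infty-v_\Gamma\|_H^2\le\|v_\infty\|_H^2-\|v_\Gamma\|_H^2.
$$

Along a compact exhaustion of $\Omega\setminus\mathcal R$, every weak limit point of $v_\Gamma$ solves $Lv=r$ in $\Omega$. Its norm is therefore at least $\|v_\infty\|_H$. So the right-hand side is as small as we wish for all $\Gamma$ containing a suitable $\Gamma_0$.

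*Step 3.* A non-positive orbital derivative vanishes at equilibria. It also vanishes on periodic orbits, because its integral over a period is zero. These zeros are interior maxima, so $e=Lv_\Gamma-r$ and $\nabla e$ vanish on $\mathcal R_0$. Taylor's theorem and $H\subset C^3(\overline\Omega)$ give

$$
|e|\le C\|v_\Gamma-v_\infty\|_H\,\omega^2.
$$

By Step 2 we can choose $\Gamma_0$ such that $Lv_\Gamma\le-c\,\omega^2/2$. $\square$

## 4 Examples

### 4.1 Planar cubic system

We consider

$$
\begin{aligned}\dot x_1&=4x_1^3-x_1^2x_2-6x_1x_2^2-x_2^3,\\ \dot x_2&=x_1^3+4x_1^2x_2+x_1x_2^2-6x_2^3.\end{aligned}\tag{5}
$$

If $\theta$ denotes the polar angle, then

$$
L\big(|x|^sh(\theta)\big)=|x|^{s+2}\big(h'+s(5\cos2\theta-1)h\big).\tag{6}
$$

Thus $U=|x|^2e^{-5\sin2\theta}$ satisfies $LU=-2|x|^2U$. The origin is globally asymptotically stable, and $\mathcal R=\{0\}$.

This system is due to Liu and Fitzsimmons [9], who proved that it has no local analytic Lyapunov function. Earlier systems with that property are in [1, 2]. Their result does not apply directly here, because $H$ contains many strict Lyapunov functions. We show that a strict *minimizer* would be analytic up to finitely many derivatives of the kernel, and extend the obstruction to such functions.

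**Theorem 4.1** *Consider (5) on a bounded Lipschitz domain $\Omega\ni0$. Let $\Phi$ be a Matérn kernel, or a Wendland kernel with $\rho>\max_{\overline\Omega}|x|$. Then, for all data, either the solution $v$ of (1) is constant near the origin or spurious points accumulate at the origin. In particular, $v$ is not strict.*

*For a Wendland kernel with any other support radius, $v$ is not strict provided that the circle $|x|=\rho$ misses $\Gamma\cup\partial\Omega$.*

The first ingredient is the Fejér–Riesz argument of [9], adapted to real exponents.

**Lemma 4.2** *Let $s>0$, and let $h$ be a real trigonometric polynomial of degree $n\le s$ with $h'+s(5\cos2\theta-1)h\le0$. Then $h=0$.*

PROOF: The function $h(\theta)\exp\big(s(\tfrac52\sin2\theta-\theta)\big)$ is non-increasing and tends to zero as $\theta\to\infty$. It is therefore non-negative, and it stays zero after any zero. If $h\ne0$, periodicity gives $h>0$.

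By the Fejér–Riesz theorem, $h=C\prod_{j=1}^n|1-z_je^{i\theta}|^2$ with $|z_j|<1$. Consequently

$$
\frac{h'}h=2\operatorname{Im}\sum_{j=1}^n\sum_{m\ge1}z_j^me^{im\theta}.
$$

Multiply the differential inequality by $(1+\cos2\theta)/h$ and take the mean over a period. This gives $\sum_j\operatorname{Im}z_j^2+\frac32s\le0$. Hence $\frac32s\le n$, a contradiction. $\square$

**Proposition 4.3** *Let $T\in H^{-\sigma}(\mathbb R^2)$ have compact support and vanish on a punctured disc around the origin. In the Wendland case, assume that its support misses the circle $|x|=\rho$. Let $g$ be analytic near the origin. If $v=\Phi*T+g$ satisfies $Lv\le0$ near the origin for the system (5), then $v$ is constant near the origin.*

PROOF: *Step 1: expansion.* Write $T=\sum_\alpha c_\alpha D^\alpha\delta_0+T_1$, where the sum is finite and $0\notin\operatorname{supp}T_1$. The sum is the product of $T$ with a cutoff function, so it belongs to $H^{-\sigma}(\mathbb R^2)$. Its Fourier transform shows that only indices with $|\alpha|<\sigma-1$ occur.

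The kernel is analytic near $-\operatorname{supp}T_1$, so $\Phi*T_1$ is analytic near the origin. By (2), on a punctured disc we have

$$
v=g_0+\sum_{|\alpha|<\sigma-1}c_\alpha D^\alpha\Big(b(|x|^2)|x|^{2\sigma-2}(\log|x|)^\epsilon\Big),
$$

with $g_0$ analytic at the origin. Thus $v-v(0)$ is a convergent, termwise differentiable series of terms

$$
|x|^s(\log|x|)^j\,h_{s,j}(\theta),\qquad j\in\{0,1\}.\tag{7}
$$

The exponents $s$ are positive, and only finitely many lie below any bound.

Each $h_{s,j}$ is a trigonometric polynomial of degree at most $s$. This is clear for the contributions of $g_0$. The derivative $D^\alpha$ of a radial term has angular degree at most $|\alpha|$, and its exponent satisfies $s\ge2\sigma-2-|\alpha|>|\alpha|$.

*Step 2: leading term.* Suppose that $v$ is not constant near the origin. Among the non-zero terms (7) choose the smallest $s$, and for this $s$ the largest $j$. As $t\downarrow0$,

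$$
\frac{v(tx)-v(0)}{t^s|\log t|^j}\longrightarrow(-1)^j|x|^sh_{s,j}(\theta)\quad\text{in }C^1_{\rm loc}(\mathbb R^2\setminus\{0\}).
$$

Since $f$ is homogeneous, the limit has non-positive orbital derivative. By (6), this contradicts Lemma 4.2. $\square$

PROOF OF THEOREM 4.1: If spurious points do not accumulate at the origin, then the multiplier vanishes on a punctured disc. Its support lies in $\overline\Omega$, so (3) and Proposition 4.3 show that $v$ is constant near the origin.

For the last assertion, assume that $v$ is strict. Lemma 2.2 gives $\operatorname{supp}T\subset\{0\}\cup\Gamma\cup\partial\Omega$. Again $v$ is constant near the origin, which contradicts strictness. $\square$

The method of [6] meets the same obstruction.

**Corollary 4.4** *Let the system, domain and kernel be as in the first part of Theorem 4.1, and let $v$ solve (4). Then zeros of $Lv$ accumulate at the origin.*

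PROOF: Otherwise $Lv<0$ on $B\setminus\{0\}$ for a small disc $B$ centered at the origin. Variations supported in this set give $T=\frac12\operatorname{div}f$ there. Put $P=\frac12(\operatorname{div}f)1_B$.

Since $\operatorname{div}f$ is quadratic, the third derivatives of $P$ are supported on $\partial B$. Hence the third derivatives of $g=\Phi*P$ are analytic near the origin, and so is $g$. Proposition 4.3, applied to $T-P$ and $g$, shows that $v$ is constant near the origin, a contradiction. $\square$

### 4.2 One-dimensional example

A function that is not strict may still decrease strictly along solutions outside $\mathcal R$. In the next example even this fails.

Let $K\subset[0,1]$ be the middle-thirds Cantor set. We call the bounded components of its complement *gaps*. Choose $f\in C^\infty(\mathbb R)$ with zero set $K$ and with sign $(-1)^n$ on the gaps of length $3^{-n}$. Such a function is obtained by summing flat bump functions with rapidly decreasing heights. For a scalar equation on $\mathbb R$ only equilibria are chain recurrent, so $\mathcal R=K$.

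**Theorem 4.5** *Consider this equation on an open interval $\Omega\supset[0,1]$ of finite length $\ell$. Let $\Phi$ be a Wendland kernel with $\rho\ge\ell$, or a Matérn kernel with integer $\sigma$. Then, for all data, every open interval meeting $K$ contains a gap on which the solution $v$ of (1) is constant. In particular, $v$ is not a complete Lyapunov function in Conley's sense.*

PROOF: In both cases $\sigma\ge3$ is an integer. Write $D=d/dx$ and $u=v'$.

*Step 1: a differential equation for the multiplier.* There are non-zero polynomials $p,q$ with $\deg p=\deg q+2\sigma$ such that $p(D)\Phi=q(D)\delta_0$ on $(-\ell,\ell)$. For the Matérn kernel this holds by definition.

The Wendland kernel is a polynomial in $|x|$ on this interval, with lowest odd power $|x|^{2\sigma-1}$. Take $p(z)=z^{2N}$ with $2N$ larger than the degree of that polynomial. The claim follows because $D^{2N}|x|^j$ equals $2\,j!\,\delta_0^{(2N-1-j)}$ for odd $j<2N$ and vanishes for even $j<2N$.

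By (3), $p(D)v=q(D)T$ in $\Omega$. Adding a constant to $v$ preserves feasibility, so $T(1)=0$. Thus $T=S'$ for a compactly supported $S\in H^{1-\sigma}(\mathbb R)$.

Set $Q(z)=z^2q(z)=\sum_{j=0}^mQ_jz^j$, where $m=\deg Q$. Polynomial division gives $p=Qp_1+p_2$ with $\deg p_1=2\sigma-2$ and $\deg p_2<m$. Since $p(D)u=Q(D)S$, the distribution $F=S-p_1(D)u$ on $\Omega$ satisfies

$$
Q(D)F=p_2(D)u.
$$

We pass to the usual first-order form of this equation. Expand $p_2(z)/Q(z)=\sum_{j\ge1}b_jz^{-j}$ at infinity, and put

$$
X_1=F,\qquad X_{j+1}=X_j'-b_ju,\quad 1\le j\le m.\tag{8}
$$

Then $\sum_{j=0}^mQ_jX_{j+1}=Q(D)F-p_2(D)u=0$. Hence $X=(X_1,\dots,X_m)$ solves

$$
X'=AX+bu\tag{9}
$$

with a constant matrix $A$ and $b=(b_1,\dots,b_m)$. As $u$ is continuous, $X$ is of class $C^1$, and so is $F$.

*Step 2: variation on one gap.* Since $fu\le0$, we have $(-1)^nu\le0$ on the gaps of length $3^{-n}$. Gaps of both parities accumulate at each point of $K$, so $u=0$ on $K$. As $K$ has no isolated points, $u^{(j)}=0$ on $K$ for all $j\le\sigma-2$. Hence $u1_I\in H_0^{\sigma-1}(I)$ for every gap $I$.

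Suppose that $I\cap\Gamma=\emptyset$, and let $\varphi\in H$ be a primitive of $u1_I$. Then $L(v+t\varphi)=(1+t1_I)Lv$, so $v+t\varphi$ is feasible for $|t|\le1$. Therefore $0=\langle v,\varphi\rangle_H=-S(u1_I)$.

Insert $S=p_1(D)u+F$, integrate by parts, and estimate the lower-order terms by Poincaré's inequality on $I$. We obtain

$$
\int_IFu\,dx=\big(\gamma+O(|I|)\big)\,\|u^{(\sigma-1)}\|_{L_2(I)}^2,\tag{10}
$$

where $\gamma\ne0$ and the implied constant depend only on the kernel.

*Step 3: contradiction.* Suppose that an open interval $J$ meets $K$ and that $u\not\equiv0$ on every gap contained in $J$. After shrinking $J$ we may assume $J\subset\Omega\setminus\Gamma$.

For all sufficiently short gaps in $J$, the right-hand side of (10) is non-zero and has the sign of $\gamma$. The sign of $u$ depends on the parity of the gap. So $F$ takes both signs arbitrarily close to each point of $K\cap J$, and $F=0$ on $K\cap J$.

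A $C^1$ function that vanishes on $K\cap J$ has zero derivative there. By (8) and induction, $X=0$ on $K\cap J$. Solving (9) from an endpoint of a gap $I$ with $\overline I\subset J$ gives $\sup_I|F|\le C\int_I|u|$. Consequently

$$
\Big|\int_IFu\,dx\Big|\le C|I|\,\|u\|^2_{L_2(I)}\le C|I|\,\|u^{(\sigma-1)}\|^2_{L_2(I)}.
$$

For short $I$ this contradicts (10). $\square$

### 4.3 Three-dimensional example

Both previous systems have degenerate equilibria. We now give an obstruction that survives perturbation of the vector field.

**Theorem 4.6** *There are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and a non-empty set $\mathcal U$ of smooth vector fields, open with respect to $C^1(\overline\Omega)$, such that the following holds for every $f\in\mathcal U$. The set $\mathcal R\cap\overline\Omega$ is hyperbolic. For every Matérn kernel with integer $\sigma\ge4$ and any $\kappa>0$, and for all data, the solution of (1) is not strict.*

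We use the suspension of Plykin's attractor; see [11], and [4, 14] for the general theory. It is given by a smooth vector field on a solid torus $N\subset\mathbb R^3$ that points inwards on $\partial N$. The chain-recurrent set in $N$ consists of finitely many hyperbolic repelling periodic orbits and a hyperbolic attractor $\Lambda$. The attractor has the following standard properties.

**(P1)** It contains a dense forward orbit. It has arbitrarily small forward-invariant neighborhoods in which all solutions converge to $\Lambda$ and no point outside $\Lambda$ is chain recurrent.

**(P2)** It is a union of invariant two-dimensional unstable manifolds, called *leaves*. Near any of its points, in suitable Euclidean coordinates $(x',y)\in\mathbb R^2\times\mathbb R$ centered at that point, it consists of disjoint smooth graphs $y=a_t(x')$ over a fixed disc. The parameter $t=a_t(0)$ ranges over a Cantor set containing $0$. The map $t\mapsto a_t$ is continuous into $C^2$, and $\nabla a_0(0)=0$.

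**(P3)** This structure persists for smooth, $C^1$-close vector fields. The points of $\Lambda$ and the tangent planes of the leaves vary continuously.

In this subsection, a *gap* is the region between the graphs belonging to the two endpoints of a bounded complementary interval of the Cantor set. We first determine the size of a minimizer in thin gaps. The energy estimate uses Widman's hole-filling technique [13].

**Lemma 4.7** *Let $U$ be an open neighborhood of $\Lambda$, let $\sigma\ge2$ be an integer, and let $\lambda\in\mathbb R$. Suppose that $w\in H^\sigma(U)$ satisfies*

$$
w=0\ \text{ on }\Lambda,\qquad(\kappa^2-\Delta)^\sigma w=\lambda\ \text{ in }U\setminus\Lambda.
$$

*Let $z_n\to x_0\in\Lambda$ be points in gaps $G_n$ at $x_0$. Assume that the distances from $z_n$ to the two bounding graphs are both $(1+o(1))e_n$, where $e_n\to0$. Then*

$$
w(z_n)=\Big(\frac{\lambda}{(2\sigma)!}+o(1)\Big)e_n^{2\sigma}.
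$$

PROOF: *Step 1: rescaling.* For large $n$ we have $G_n\subset U$. For almost every $x'$, the function $w(x',\cdot)$ is of class $C^{\sigma-1}$ and vanishes on the perfect set $\{a_t(x')\}_t$. Its first $\sigma-1$ derivatives vanish there too. Thus $\partial_y^jw$ has zero trace on both bounding graphs for $j<\sigma$, and $w1_{G_n}$ is of class $H^\sigma$ in the cylinder over the disc.

Write $g_n^-<g_n^+$ for the bounding functions, $z_n=(x_n',y_n)$, and $\delta_n=(g_n^+-g_n^-)(x_n')$. Both functions tend to $a_0$ in $C^2$, so their gradients at $x_n'$ tend to zero. Hence

$$
\delta_n=(2+o(1))e_n,\qquad y_n-g_n^-(x_n')=(\tfrac12+o(1))\delta_n.\tag{11}
$$

The difference $g_n^+-g_n^-$ is positive and has bounded second derivatives. Taylor's formula at distance $\sqrt{\delta_n}$ shows that its gradient at $x_n'$ is $O(\sqrt{\delta_n})$. Therefore $g_n^+-g_n^-\le C\delta_n$ for $|x'-x_n'|\le\sqrt{\delta_n}$.

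For $|X'|<\delta_n^{-1/2}$ put

$$
W_n(X',Y)=\delta_n^{-2\sigma}(w1_{G_n})\big(x_n'+\delta_nX',\ g_n^-(x_n')+\delta_nY\big).
$$

The rescaled gaps have vertical thickness at most $C$. Their boundaries converge locally uniformly to those of the slab $0<Y<1$. In the rescaled gap,

$$
(\delta_n^2\kappa^2-\Delta)^\sigma W_n=\lambda.\tag{12}
$$

*Step 2: energy estimate.* Let $D^i$ denote the tensor of all derivatives of order $i$. Set

$$
Z_j=\{|X'|<j\}\times\mathbb R,\qquad E_j=\int_{Z_j}|D^\sigma W_n|^2,\qquad1\le j\le N_n=\lfloor\delta_n^{-1/2}\rfloor.
$$

On any union of vertical lines, Poincaré's inequality bounds the $L_2$-norms of all lower derivatives of $W_n$ by a constant times that of $D^\sigma W_n$.

For $j<N_n$, choose a cutoff function $0\le\eta(X')\le1$ that equals $1$ on $Z_j$ and is supported in $Z_{j+1}$, with derivatives bounded independently of $j$. By Step 1, we may test (12) with $\eta W_n$. This gives

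$$
\sum_{i=0}^\sigma\binom\sigma i(\delta_n\kappa)^{2(\sigma-i)}\int D^iW_n:D^i(\eta W_n)=\lambda\int\eta W_n.
$$

The terms in which $\eta$ is not differentiated are non-negative. The others are supported in $Z_{j+1}\setminus Z_j$. The part of the gap in $Z_{j+1}$ has volume $O(j^2)$. Hence

$$
E_j\le C(E_{j+1}-E_j)+C|\lambda|\,j\,E_{j+1}^{1/2}.
$$

The last term is at most $\frac12E_{j+1}+C'\lambda^2j^2$. Adding $CE_j$ to both sides, we obtain

$$
E_j\le\vartheta E_{j+1}+C'\lambda^2j^2,\qquad\vartheta=\frac{C+1/2}{C+1}<1,\tag{13}
$$

with constants independent of $j$ and $n$.

Scaling gives $E_{N_n}\le C\delta_n^{-2\sigma-3}\|w\|^2_{H^\sigma(U)}$, so $\vartheta^{N_n}E_{N_n}\to0$. Iterating (13) now shows that $\limsup_nE_j\le Cj^2$ for each fixed $j$.

*Step 3: the limit.* Every subsequence of $(W_n)$ has a further subsequence that converges weakly in each $H^\sigma(Z_j)$. Since $\sigma>3/2$, it also converges locally uniformly. The limit $W$ vanishes outside the slab, solves $(-\Delta)^\sigma W=\lambda$ inside it, and has energies $O(j^2)$. The same is true of the extension by zero of

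$$
W_*=\frac{\lambda}{(2\sigma)!}\,Y^\sigma(1-Y)^\sigma.
$$

Apply Step 2 in the slab to $W-W_*$, with $\kappa=\lambda=0$. Its energies satisfy $E_j\le\vartheta E_{j+1}$ and $E_j=O(j^2)$, so they vanish. Thus $W_n\to W_*$ locally uniformly. Evaluating at $(0,\frac12+o(1))$ and using (11) proves the lemma. $\square$

For $\lambda>0$, the lemma says that $w$ is larger where a gap is wider. Gaps of an attractor shrink in the long run, but they may widen for a short time. We express this by the condition

$$
\mathbf n^TDf(x_0)\,\mathbf n>0\quad\text{for some }x_0\in\Lambda,\tag{14}
$$

where $\mathbf n$ is a unit normal to the leaf at $x_0$.

**Proposition 4.8** *Let $\Lambda\subset\Omega$ satisfy (P1), (P2) and (14). Let $v$ solve (1) for a Matérn kernel with integer $\sigma$. If some neighborhood of $\Lambda$ contains no spurious point, then $v=0$ on $\Lambda$.*

PROOF: The function $v$ converges monotonically along a dense forward orbit in $\Lambda$, so it equals a constant $c$ on $\Lambda$. By (P1), $w=v-c\ge0$ near $\Lambda$.

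On a small neighborhood $U$ of $\Lambda$, the multiplier vanishes outside $\Lambda$. By (3) we have $(\kappa^2-\Delta)^\sigma v=T$ in $\Omega$. Thus Lemma 4.7 applies to $w$ with $\lambda=-\kappa^{2\sigma}c$.

Take $x_0$ as in (14). Choose gaps tending to the leaf through $x_0$, and let $z_n$ be their midpoints on the normal line through $x_0$. Since $w(z_n)\ge0$, the lemma gives $\lambda\ge0$.

Let $\phi_t$ be the flow. A conormal $\zeta$ of the leaf evolves by $\dot\zeta=-Df^T\zeta$. So $D\phi_\tau(x_0)$ multiplies distances from the tangent plane of the leaf by

$$
\mu=\exp\int_0^\tau(\mathbf n^TDf\,\mathbf n)(\phi_tx_0)\,dt.
$$

Fix a small $\tau>0$, so that $\mu>1$. Near $x_0$, the map $\phi_\tau$ sends leaves to leaves and gaps into gaps. The bounding graphs converge in $C^2$ to the leaf through $x_0$. Hence the distances from $\phi_\tau z_n$ to its two bounding graphs are both $(1+o(1))\mu e_n$.

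If $\lambda>0$, Lemma 4.7 at $x_0$ and at $\phi_\tau x_0$ gives

$$
\frac{w(\phi_\tau z_n)}{w(z_n)}\longrightarrow\mu^{2\sigma}>1,
$$

with $w(z_n)>0$ for large $n$. This contradicts $Lw\le0$. Therefore $\lambda=0$, and $c=0$. $\square$

PROOF OF THEOREM 4.6: *Step 1: arranging (14).* Take the Plykin flow and a point of $\Lambda$. Choose Euclidean coordinates centered at this point such that $f(0)$ points along the positive $x_1$-axis and $\mathbf n$ along the $x_3$-axis. Let $\chi$ be a cutoff function equal to $1$ near $0$. For fixed $M$ and small $\varepsilon$, the map

$$
\Psi(x)=x+M\chi(x/\varepsilon)\,x_1x_3\,\mathbf n
$$

is a diffeomorphism of $N$ with $\Psi(0)=0$ and $D\Psi(0)=I$. Pushing $f$ forward by $\Psi$ preserves (P1)–(P3) and adds $M|f(0)|$ to $\mathbf n^TDf(0)\mathbf n$. So (14) holds for large $M$.

*Step 2: the system.* Take two disjoint copies $N_+$ and $N_-$ of the solid torus. Put this vector field on $N_+$ and its negative on $N_-$. They contain an attractor $\Lambda_+$ and a repeller $\Lambda_-$, respectively.

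Extend the field smoothly to $\mathbb R^3$ so that a thin flow tube leads from $\partial N_-$ to $\partial N_+$. Let $\Omega$ be the interior of the union of the two solid tori and the tube. The tube meets both boundaries transversally, so $\Omega$ is a Lipschitz domain.

Orbits through the interior of the tube stay in $\Omega$, run from $\Lambda_-$ to $\Lambda_+$, and are not chain recurrent. The set $\mathcal R\cap\overline\Omega$ consists of $\Lambda_\pm$ and finitely many hyperbolic periodic orbits. This description of $\mathcal R\cap\overline\Omega$ and the existence of a connecting orbit in $\Omega$ persist on a $C^1$-neighborhood $\mathcal U$. By (P3), so does (14), both for $(f,\Lambda_+)$ and for $(-f,\Lambda_-)$.

*Step 3: conclusion.* Let $f\in\mathcal U$, and suppose that the solution $v$ of (1) is strict. By Lemma 2.2 there are no spurious points, so Proposition 4.8 gives $v=0$ on $\Lambda_+$. The function $-v$ solves (1) for $-f$ with the same data, so also $v=0$ on $\Lambda_-$.

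Along a connecting orbit, $v$ is therefore non-increasing with limit zero in both time directions. It vanishes on this orbit, which contradicts strictness. $\square$

## 5 Conclusions

The convergence theorem of [8] yields a limit that is non-increasing along solutions. We have shown that a large support radius and a good choice of $(\Gamma,r)$ do not in general turn this limit into a complete Lyapunov function. Strictness can fail for a planar polynomial system with a single equilibrium, and strict decrease along solutions can fail for a smooth scalar equation. For Matérn kernels of integer order $\sigma\ge5$ in $\mathbb R^3$, Theorems 3.1 and 4.6 show that finitely many hyperbolic orbits inside the domain always admit suitable data, whereas general hyperbolic chain-recurrent sets need not.

Theorem 3.1 is only an existence result, since its function $r$ is built from a Lyapunov function. We have not determined whether Theorem 4.6 extends to Wendland kernels, or whether the restrictions on the support radius in Theorems 4.1 and 4.5 can be removed.

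## References

[1] A. A. Ahmadi and B. El Khadir. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. *Systems Control Lett.*, 121:50–53, 2018.

[2] A. Bacciotti and L. Rosier. *Liapunov Functions and Stability in Control Theory*. Springer, second edition, 2005.

[3] C. Conley. *Isolated Invariant Sets and the Morse Index*. CBMS Regional Conference Series no. 38. American Mathematical Society, 1978.

[4] T. Fisher and B. Hasselblatt. *Hyperbolic Flows*. European Mathematical Society, 2019.

[5] P. Giesl, C. Argáez, S. Hafstein, and H. Wendland. Construction of a complete Lyapunov function using quadratic programming. In *Proceedings of ICINCO 2018*, volume 1, pages 560–568, 2018.

[6] P. Giesl, C. Argáez, S. Hafstein, and H. Wendland. Minimization with differential inequality constraints applied to complete Lyapunov functions. *Math. Comp.*, 90:2137–2160, 2021.

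[7] P. Giesl, S. Hafstein, and S. Suhr. Existence of complete Lyapunov functions with prescribed orbital derivative. *Discrete Contin. Dyn. Syst. Ser. B*, 27:6927–6941, 2022.

[8] P. Giesl, S. Hafstein, S. Suhr, and H. Wendland. Minimization with differential inequality and equality constraints applied to complete Lyapunov functions. Version of November 27, 2024.

[9] J. Liu and M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.

[10] K. R. Meyer. Energy functions for Morse Smale systems. *Amer. J. Math.*, 90:1031–1040, 1968.

[11] R. V. Plykin. Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR-Sb.*, 23:233–253, 1974.

[12] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[13] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.

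[14] R. F. Williams. Expanding attractors. *Publ. Math. Inst. Hautes Études Sci.*, 43:169–203, 1974.
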